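# WHAT THE LOCAL PL INEQUALITY BUYS FEDAVG: SHARP ROUND COMPLEXITY IN THE INTERPOLATION REGIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Federated Averaging (FedAvg) is known to converge linearly when the clients share a minimizer and both the global loss and every local loss satisfy the Polyak-Łojasiewicz (PL) inequality. We ask what the *local* inequality is worth. Let $\kappa$ be the global condition number and $1/(1-\delta)$ the local one. We consider two settings. (i) *Server*: with exact gradients and any number $T\ge2$ of local updates, tuned FedAvg needs
$$\Theta\big((\kappa+\min\{\delta\kappa^2,\kappa^{3/2}\})\log(1/\epsilon)\big)$$
rounds in the worst case. Thus a second local update costs a factor $\sqrt\kappa$ over gradient descent even if every client has condition number $1.01$. The lower bound uses two clients in the plane, and it survives adaptive choices of the step size and of $T$. (ii) *Decentralized*: on rings and tori with spectral gap $\gamma$, constant-step FedAvg needs $\Theta(\kappa^{3/2}\gamma^{-1}\log(1/\epsilon))$ rounds as soon as $\delta\gtrsim1/\kappa$. The extra factor $\sqrt\kappa$ disappears when $\delta\lesssim1/(\kappa\log^2\kappa)$. The main positive tool bounds client drift by the slack in the inequality $\|\nabla f\|^2\le2Lf$.

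## 1 INTRODUCTION

In federated learning, $N$ clients jointly minimize $\Phi(w):=\frac1N\sum_{k=1}^N\Phi_k(w)$ over $w\in\mathbb R^d$, where only client $k$ can access $\Phi_k$. FedAvg (McMahan et al., 2017) alternates $T$ local gradient updates with one averaging step. Its usual weakness is that different clients pull towards different minimizers. Interpolation appears to remove this weakness, since one model then minimizes all the local losses.

Anonymous (n.d.) studies this regime for non-convex losses and reports $\mathcal O(T^{3/2}\log(1/\epsilon))$ rounds with a server and $\mathcal O(T^2\log(1/\epsilon))$ rounds on a network. That analysis uses two PL inequalities. The global one drives the descent, while the local one, imposed on each $\Phi_k$, is used to control the drift. This raises a question:

*How well conditioned must the individual clients be before their conditioning helps FedAvg?*

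We write $\kappa$ for the condition number of $\Phi$ and $1/(1-\delta)$ for that of the clients. The answer is that local conditioning does not improve the order of the worst-case rate until $\delta$ falls below $\kappa^{-1/2}$, and that it removes the cost of drift once $\delta$ is of order $1/\kappa$. Our contributions are as follows.

• In the *Server* setting, we determine the round complexity up to absolute constants, for all $\delta$, all large $\kappa$ and all $T\ge2$. We also find the order of the largest safe amount of local training. It is unlimited when $\delta\kappa\le1/98$.

• The server lower bound holds on one fixed instance for every round-by-round schedule. The instance has one sample per client, so gradient noise plays no role.

• In the *Decentralized* setting, we give matching bounds on rings and tori for all $\delta$ outside a window of multiplicative width $\mathcal O(\log^2\kappa)$. They include $T=1$, which is decentralized gradient descent.

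• The two settings separate. When $\delta$ is a large constant multiple of $1/\kappa$, a server needs order $\kappa$ rounds, while a ring of eight clients needs order $\kappa^{3/2}$.

**Related Work:** The closest analyses are Anonymous (n.d.), Maralappanavar et al. (2025) and Qin et al. (2024). The last of these treats non-convex losses under a strong growth condition. Specialized to our class, it requires $\eta LT\lesssim1/\kappa$, where $\eta$ is the step size and $L$ is the smoothness constant. It also shows non-convergence for $\eta LT\ge2$, using a client whose loss is unbounded below. We show that the threshold for fixed $\delta>0$ is $\eta LT\asymp\kappa^{-1/2}$, using clients that are non-negative, interpolating and PL. We know of no earlier lower bound for FedAvg on this class that is superlinear in $\kappa$. Table 1 compares the rates, and Appendix A.2 gives further credits.

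Table 1: Rounds divided by $\log(1/\epsilon)$. Here (s) is *Server* and (d) is *Decentralized*. The tight rates are for exact gradients, and those marked (d) are for rings and tori.

| WORK | ROUNDS | CONDITIONS |
|---|---|---|
| Gradient descent (Karimi et al., 2016) (s) | $\mathcal O(\kappa)$ | $T=1$ |
| Anonymous (n.d.) (s) | $\mathcal O(T^{3/2})$ | $\kappa$ and $\delta<1$ fixed |
| **This work** (s) | $\Theta(\kappa+\min\{\delta\kappa^2,\kappa^{3/2}\})$ | any $T\ge2$ |
| Anonymous (n.d.); Maralappanavar et al. (2025) (d) | $\mathcal O(T^2)$ | problem and graph fixed |
| **This work** (d) | $\Theta(\kappa^{3/2}/\gamma)$ | any $T$; $\delta\gtrsim1/\kappa$ |
| **This work** (d) | $\Theta(\kappa/\gamma)$ | any $T$; $\delta\lesssim1/(\kappa\log^2\kappa)$; $\epsilon\le1/\kappa$ |

## 2 *Server* FEDAVG

Starting from $\bar w^0$, round $r$ consists of three steps.

1. `Broadcast`: each client sets $w_k^{r,0}=\bar w^r$.
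2. `Local updates`: $w_k^{r,t+1}=w_k^{r,t}-\eta\nabla\Phi_k(w_k^{r,t})$ for $t=0,\dots,T-1$.
3. `Aggregation`: $\bar w^{r+1}=\frac1N\sum_kw_k^{r,T}$.

Gradients are exact except in Theorem 3(a), which allows minibatches. We call $h:=\eta LT$ the *local horizon*.

### 2.1 ASSUMPTIONS

**Definition 1.** *($\epsilon$-accurate solution): For $\epsilon\le1/2$, the iterate $\bar w^r$ is $\epsilon$-accurate if $\mathbb E\,\Phi(\bar w^r)\le\epsilon\,\Phi(\bar w^0)$.*

**Assumption 1.** *(Interpolation): The losses $\Phi_k$ are non-negative and have a common zero.*

**Assumption 2.** *(PL inequalities): On $\mathbb R^d$ we have $\|\nabla\Phi\|^2\ge2\mu\Phi$ and $\|\nabla\Phi_k\|^2\ge2\mu_{\min}\Phi_k$ for every $k$.*

**Assumption 3.** *(Smoothness): Every $\nabla\Phi_k$ is $L$-Lipschitz.*

Put $\kappa:=L/\mu\ge1$ and $\delta:=1-\mu_{\min}/L\in[0,1]$, and denote this class of problems by $\mathcal P(\kappa,\delta)$. The class grows with $\delta$, and $\delta=1$ imposes no local PL inequality. Throughout, $c$ and $C$ are positive absolute constants.

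### 2.2 CONVERGENCE OF *Server* FEDAVG

Define the critical horizon
$$h_*:=\max\Big\{\frac1{\sqrt\kappa},\frac1{\delta\kappa}\Big\}.$$

**Theorem 1.** *Let Assumptions 1–3 hold and let $\eta\le1/L$. If $h\le h_*/3$, or if $\delta\kappa\le1/98$ and $T$ is arbitrary, then*
$$\Phi(\bar w^{r+1})\le\Big(1-\frac{1-(1-\eta L)^T}{2\kappa}\Big)\Phi(\bar w^r).$$

The next result shows that $h_*$ has the right order and that scheduling cannot circumvent it.

**Theorem 2.** *Suppose that $h_*\le1/C$. There are a problem in $\mathcal P(\kappa,\delta)$ with $N=d=2$ and an initial point such that the following hold for every sequence of step sizes $\eta_r\le1/(2L)$ and update counts $T_r\ge2$.*

*(a) If $\eta_rLT_r\ge Ch_*$ for all $r$, then $\Phi(\bar w^r)\ge0.8\,\Phi(\bar w^0)>0$ for all $r$.*

*(b) Reaching an $\epsilon$-accurate solution takes at least $c\,\kappa h_*^{-1}\log(1/\epsilon)$ rounds.*

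The instance does not depend on the schedule. The schedule may therefore be random, adaptive, or chosen with full knowledge of both losses.

**Corollary 1.** *Let $\kappa\ge C$, $\delta\in[0,1]$ and $T\ge2$. With the best step size $\eta\le1/(2L)$, the worst-case number of rounds over $\mathcal P(\kappa,\delta)$ is*
$$R\asymp\log\frac1\epsilon\cdot\begin{cases}\kappa,&\delta\le\kappa^{-1},\\ \delta\kappa^2,&\kappa^{-1}\le\delta\le\kappa^{-1/2},\\ \kappa^{3/2},&\delta\ge\kappa^{-1/2}.\end{cases}$$

**Effect of Local Updates:** For $T=1$, FedAvg is gradient descent and needs $\mathcal O(\kappa\log(1/\epsilon))$ rounds. After tuning, the entire worst-case cost of local training is paid between $T=1$ and $T=2$. Further updates do not change its order.

**Proof Sketch of Theorems 1 and 2 and Challenges:** The client gradients can cancel so that their mean is only a fraction $\kappa^{-1/2}$ of their size. A local trajectory is harmless as long as its relative deviation from a straight line stays below this fraction. Smoothness bounds the deviation by $\mathcal O(h)$. We show that each turn of the trajectory also consumes part of the slack $2L\Phi_k-\|\nabla\Phi_k\|^2$, of which the local PL inequality leaves only a fraction $\delta$. This gives a second bound $\sqrt{\delta h}$. Solving $\min\{h,\sqrt{\delta h}\}=\kappa^{-1/2}$ gives $h_*$.

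For the lower bound, two clients pull to opposite sides of a long valley. We place small ripples on the walls, starting at relative distance of order $h_*$ from the floor. Along a fixed fraction of the valley, the ripples push back any client that reaches them, so these stretches can only be crossed in short moves. The difficulty is to keep the local condition number at most $1/(1-\delta)$. The ripples raise the top eigenvalue of the Hessian too much, and we cancel the excess with a thin concave layer.

## 3 *Decentralized* FEDAVG

All clients start from the same point and perform local updates as before. Aggregation is replaced by the mixing step $w_k^{r+1,0}=\sum_ip_{k,i}w_i^{r,T}$. Accuracy is measured at $\bar w^r:=\frac1N\sum_kw_k^{r,0}$.

### 3.1 CONVERGENCE OF *Decentralized* FEDAVG

**Assumption 4.** *The matrix $P=[p_{k,i}]$ is symmetric and doubly stochastic, and $\gamma:=1-\|P-\frac1N\mathbf 1\mathbf 1^\top\|_{op}>0$.*

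We say that stochastic gradients have *noise level* $\sigma$ if, given the past, they are unbiased, independent across clients, and have variance at most $2\sigma^2L\Phi_k(w)$ at $w$. A batch of $b$ independent samples with non-negative $l_{\max}$-smooth losses has $\sigma^2=l_{\max}/(bL)$.

**Theorem 3.** *Let Assumptions 1–4 hold and let $T\ge1$.*

*(a) For any $\delta$ and any noise level $\sigma\ge0$, if*
$$h\le\min\Big\{\frac{\gamma}{44\sqrt\kappa},\ \frac1{20\sigma}\sqrt{\frac{\gamma T}{\kappa}},\ \frac{NT}{4\sigma^2\kappa}\Big\},$$
*then $\mathbb E\,\Phi(\bar w^r)\le e^{-rh/(4\kappa)}\Phi(\bar w^0)$.*

*(b) With exact gradients, if $\delta\kappa\lceil\log_2(128\kappa)\rceil^2\le10^{-3}$ and $h\le\gamma/2$, then $\Phi(\bar w^r)\le\kappa\,e^{-rh/(16\kappa)}\Phi(\bar w^0)$.*

By a *ring or torus* we mean a cycle or a square two-dimensional torus of side at least $8$, with equal weights on a node and its neighbors. We also allow the lazy versions $(1-t)I+tP$ with $0<t\le1$. These realize every gap $\gamma\le0.19$.

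**Theorem 4.** *Let $P$ be a ring or torus and let $\delta\kappa\ge C$. There are a problem in $\mathcal P(\kappa,\delta)$ with $d=5$ and an initial point such that the following hold for every constant $\eta\le1/(2L)$ and $T\ge1$.*

*(a) If $h\ge C\gamma/\sqrt\kappa$, then $\Phi(\bar w^r)\ge0.8\,\Phi(\bar w^0)>0$ for all $r$.*

*(b) Reaching an $\epsilon$-accurate solution takes at least $c\,\kappa^{3/2}\gamma^{-1}\log(1/\epsilon)$ rounds.*

**Corollary 2.** *On a ring or torus, let $\kappa\ge C$ and $T\ge1$, and use the best constant $\eta\le1/(2L)$. The worst-case number of rounds over $\mathcal P(\kappa,\delta)$ is $\Theta(\kappa^{3/2}\gamma^{-1}\log(1/\epsilon))$ if $\delta\ge C/\kappa$. It is $\Theta(\kappa\gamma^{-1}\log(1/\epsilon))$ if $\delta\le c/(\kappa\log^2\kappa)$ and $\epsilon\le1/\kappa$.*

**Effect of Network Topology:** The price of losing the server is not a function of the spectral gap alone. At $\delta=C/\kappa$, the eight-node ring has a constant gap, yet it is slower than a server by a factor of order $\sqrt\kappa$.

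**Proof Sketch of Theorems 3 and 4 and Challenges:** With a server, a client leaves the average along its own gradient, and local conditioning controls the loss tightly in that direction. On a network, different Fourier modes of the disagreement decay at different speeds. This displaces the client *sideways*, where ripples cost only $\delta=\mathcal O(1/\kappa)$. The proof of Theorem 4 shows that this displacement builds up within $\mathcal O(1/\gamma)$ rounds and then persists. Theorem 3(a) is a standard descent and consensus argument. For Theorem 3(b), we run gradient descent backwards to show that a well-conditioned client nearly aims at each of its minimizers.

## 4 SCOPE OF THE RESULTS

This work is theoretical and contains no experiments. The lower bounds concern FedAvg as defined above, without momentum, server extrapolation or drift correction. The hard losses have Lipschitz gradients, but not Lipschitz Hessians.

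For $\delta\ge4/5$, the lower bounds extend to all $\eta\le2/L$. Indeed, an instance in $\mathcal P(\kappa/4,1/5)$ with smoothness constant $L/4$ belongs to $\mathcal P(\kappa,4/5)$ with smoothness constant $L$. For smaller $\delta$ we make no lower-bound claim when $\eta>1/(2L)$.

We do not claim that the noise terms in Theorem 3(a) are tight. On networks, we leave open the logarithmic window in Corollary 2 and the best rate under time-varying step sizes.

**Conclusion:** Interpolation and the two PL inequalities give linear convergence, but they do not make client drift free. Drift costs a factor $\sqrt\kappa$ in the worst case unless the clients are almost perfectly conditioned. With a server, this cost falls gradually as $\delta$ goes from $\kappa^{-1/2}$ to $\kappa^{-1}$. On a ring or torus it remains in full down to $\delta\asymp\kappa^{-1}$.

## REFERENCES

Anonymous. Linear convergence of decentralized FedAvg for non-convex objectives: The interpolation regime. Manuscript under double-blind review, n.d.

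D. Cortild and L. Ketels. Exact worst-case rates for (proximal) gradient descent under a Polyak-Łojasiewicz inequality. arXiv:2612.26582, 2026.

G. Garrigos. Square distance functions are Polyak-Łojasiewicz and vice-versa. arXiv:2301.10332, 2023.

M. Glasgow, H. Yuan, and T. Ma. Sharp bounds for federated averaging (local SGD) and continuous perspective. In *AISTATS*, 2022.

H. Karimi, J. Nutini, and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak-Łojasiewicz condition. In *ECML PKDD*, 2016.

D. Kim and J. A. Fessler. Optimized first-order methods for smooth convex minimization. *Mathematical Programming*, 159, 2016.

A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, and S. Stich. A unified theory of decentralized SGD with changing topology and local updates. In *ICML*, 2020.

C. Liu, D. Drusvyatskiy, M. Belkin, D. Davis, and Y.-A. Ma. Aiming towards the minimizers: Fast convergence of SGD for overparametrized problems. In *NeurIPS*, 2023.

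P. Mangold, A. Durmus, A. Dieuleveut, S. Samsonov, and E. Moulines. Refined analysis of federated averaging and federated Richardson-Romberg. arXiv:2412.01389, 2024.

S. Maralappanavar, P. Khanduri, and B. N. Bharath. Linear convergence of decentralized FedAvg for PL objectives: The interpolation regime. *TMLR*, 2025.

B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. In *AISTATS*, 2017.

K. Novoselov, Y. Dorn, D. Dvinskikh, and A. Gasnikov. The minimax complexity of federated optimization under interpolation: The role of oracle models. arXiv:2610.38354, 2026.

K. K. Patel, R. Islamov, S. U. Stich, A. Lucchi, E. Gorbunov, and L. Wang. What's in a smoothness constant? Tighter rates for local SGD with bounded second-order heterogeneity. arXiv:2607.14731, 2026.

T. Qin, S. R. Etesami, and C. A. Uribe. Faster convergence of local SGD for over-parameterized models. *TMLR*, 2024.

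B. Woodworth, K. K. Patel, and N. Srebro. Minibatch vs local SGD for heterogeneous distributed learning. In *NeurIPS*, 2020.

P. Yue, C. Fang, and Z. Lin. On the lower bound of minimizing Polyak-Łojasiewicz functions. In *COLT*, 2023.

## A APPENDIX

### A.1 NOTATION

We rescale so that $L=1$, and hence $h=\eta T$. A *$\delta$-client* is a non-negative $1$-smooth function $f$ with $\|\nabla f\|^2\ge2(1-\delta)f$. For such a function, put
$$u:=\sqrt{2f},\qquad \Delta:=2f-\|\nabla f\|^2.$$
Smoothness and non-negativity give $\|\nabla f\|\le u$. Thus $u$ is $1$-Lipschitz and $0\le\Delta\le\delta u^2$. All constants in $\mathcal O(\cdot)$ are absolute.

### A.2 RELATED WORK

Woodworth et al. (2020), Glasgow et al. (2022) and Patel et al. (2026) prove lower bounds for FedAvg with convex clients. Mangold et al. (2024) expand its bias for strongly convex clients. Novoselov et al. (2026) study minimax rates under convex interpolation and list the PL case as a further direction. The lower bound of Yue et al. (2023) for PL functions applies to general first-order methods and is linear in $\kappa$.

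Several of our tools have precedents. Theorem 3(a) follows the method of Koloskova et al. (2020), whose non-convex bound already contains the square root of a multiplicative heterogeneity constant. We include it to match Theorem 4 and claim no novelty for its technique. The quantity $f-\|\nabla f\|^2/(2L)$ is familiar from optimized gradient methods (Kim & Fessler, 2016).

For $\delta=0$, a client is half the squared distance to its zero set (compare Garrigos, 2023), and this set is convex by Motzkin's theorem. Lemma 3 is a quantitative version of the classical ascent argument for the convexity of Chebyshev sets. Cortild & Ketels (2026) also use ascent paths, to obtain a two-point PL inequality. The conclusion of Lemma 3 resembles the aiming condition of Liu et al. (2023).

### A.3 USEFUL LEMMAS

The first lemma shows that turning consumes slack.

**Lemma 1.** *Let $f$ be a $\delta$-client and let $0<\eta\le1$. Put $g=\nabla f(w)$, $w^+=w-\eta g$ and $e=\nabla f(w^+)-(1-\eta)g$. Then*
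$$\|e\|\le2\eta\,u(w),\qquad \|e\|^2\le\eta\big(\Delta(w)-\Delta(w^+)\big),\tag{1}$$
$$(1-\eta)^2u(w)^2\le u(w^+)^2\le\big(1-\eta(2-\eta)(1-\delta)\big)u(w)^2.\tag{2}$$

*Proof:* Smoothness gives $\|e-\eta g\|\le\eta\|g\|$. This implies the first bound in (1) and, after squaring, $2\langle g,e\rangle\ge\|e\|^2/\eta$. Therefore
$$\|\nabla f(w^+)\|^2=\|(1-\eta)g+e\|^2\ge(1-\eta)^2\|g\|^2+\|e\|^2/\eta.$$
The descent lemma gives $2f(w^+)\le2f(w)-\eta(2-\eta)\|g\|^2$. Subtracting the two inequalities proves the second bound in (1). The descent lemma and the PL inequality give the upper bound in (2). The lower bound holds because $u$ is $1$-Lipschitz. □

**Lemma 2.** *Let $w_0,\dots,w_T$ be gradient descent iterates on a $\delta$-client with $\eta\le1$, and let $a=1-(1-\eta)^T$. Then*
$$\|w_0-w_T-a\nabla f(w_0)\|\le a\,\omega\,u(w_0)$$
*holds with $\omega=2h$, with $\omega=\sqrt{\delta h}$, and, if $\delta\le1/2$, with $\omega=7\sqrt\delta$.*

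*Proof:* Let $e_j$ be the vector of Lemma 1 at step $j$. Unrolling $\nabla f(w_{j+1})=(1-\eta)\nabla f(w_j)+e_j$ gives
$$w_0-w_T=a\nabla f(w_0)+\sum_{j=0}^{T-2}\big(1-(1-\eta)^{T-1-j}\big)e_j.$$
The coefficients lie in $[0,a]$, so it suffices to bound $\sum_j\|e_j\|$. The first inequality in (1) gives $2h\,u(w_0)$. By the second inequality, telescoping and Cauchy–Schwarz, any $m$ consecutive terms starting at index $j$ sum to at most $\sqrt{m\eta\delta}\,u(w_j)$. This gives $\sqrt{\delta h}\,u(w_0)$.

If $\delta\le1/2$, use blocks of length $m=\lceil1/\eta\rceil$. Then $m\eta\le2$, and (2) gives $u(w_{im})\le e^{-i/4}u(w_0)$. The total is at most $\sqrt{2\delta}\,(1-e^{-1/4})^{-1}u(w_0)\le7\sqrt\delta\,u(w_0)$. □

**Lemma 3.** *Let $J=\lceil\log_2(128\kappa)\rceil$ and suppose that $\delta\kappa J^2\le10^{-3}$. If $f$ is a $\delta$-client and $f(w^*)=0$, then for all $w$,*
$$\langle\nabla f(w),w-w^*\rangle\ge\frac34u(w)^2-\frac{\|w-w^*\|^2}{64\kappa}.$$

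*Proof:* Write $u=u(w)$ and $D=\|w-w^*\|$. Let $z_0=w$, and let $z_{j+1}$ solve $z_j=z_{j+1}-\frac12\nabla f(z_{j+1})$. A solution exists by the contraction principle. Lemma 1 with $\eta=1/2$ gives
$$4^j(1+3\delta)^{-j}u^2\le u(z_j)^2\le4^ju^2.$$
It also shows that the vectors $g_j:=2^{-j}\nabla f(z_j)$ satisfy $\|g_j\|\le u$ and $\|g_{j+1}-g_j\|\le\sqrt{2\delta}\,u$.

Let $S=2^J-1$. Then $z_J-w=\sum_{j=1}^J2^{j-1}g_j=S\bar g$, where $\bar g$ is a convex combination of $g_1,\dots,g_J$. Since $u(z_J)\le\|z_J-w^*\|$,
$$(S+1)^2(1-3\delta J)u^2\le S^2u^2+2S\langle\bar g,w-w^*\rangle+D^2.$$
Using $2S\ge2^J$, we obtain
$$\langle\bar g,w-w^*\rangle\ge u^2-3\delta J2^Ju^2-2^{-J}D^2.$$
Replacing $\bar g$ by $g_0$ costs at most $J\sqrt{2\delta}\,uD\le u^2/8+4\delta J^2D^2$. Finally, $J\ge7$ and $128\kappa\le2^J\le256\kappa$. Hence $3\delta J2^J\le1/8$, and both $2^{-J}$ and $4\delta J^2$ are at most $1/(128\kappa)$. □

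### A.4 PROOF OF THEOREM 1

Under either hypothesis, Lemma 2 applies with some $\omega$ satisfying $\omega^2\le1/(2\kappa)$. Averaging over the clients gives
$$\bar w^{r+1}=\bar w^r-a\big(\nabla\Phi(\bar w^r)+e\big),\qquad\|e\|^2\le2\omega^2\Phi(\bar w^r).$$
Since $\Phi$ is $1$-smooth and $a\le1$,
$$\Phi(\bar w^{r+1})\le\Phi(\bar w^r)-\frac a2\|\nabla\Phi(\bar w^r)\|^2+\frac a2\|e\|^2\le\Big(1-\frac a\kappa+a\omega^2\Big)\Phi(\bar w^r).$$
The last factor is at most $1-a/(2\kappa)$. □

### A.5 PROOF OF THEOREM 2

#### A.5.1 Useful Lemmas to Prove Theorems 2 and 4

Both lower bounds use the same construction. Fix a smooth even function $\chi:\mathbb R\to[0,1]$ with $\chi(t)=0$ for $|t|\le1$ and $\chi(t)=1$ for $|t|\ge2$. Let $\Gamma$ be the even $C^1$ function that vanishes on $[-1,1]$ and has $\Gamma''=1$ for $1<|t|<2$ and $\Gamma''=0$ for $|t|>2$. Set
$$B=1000,\qquad A=50B,\qquad C_1=105+100\|\chi'\|_\infty,\qquad K_0=A\|\chi''\|_\infty+4C_1^2.$$
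Let $\alpha=\sqrt{2/\kappa}$, and let $\ell\le1/100$ be a width to be chosen later. Put $\rho=\alpha/\ell$ and $\nu=\alpha^2/\ell$. **We always take $\rho$ below a sufficiently small absolute constant.** In particular $\alpha^2\le\nu\le\alpha\le\rho$.

Write $w=(x,y)$ with $x\in\mathbb R$, and put $s=\alpha x$. For $s>0$, define
$$v=\frac ys,\qquad \xi=\frac{\log s}{B\alpha^2},\qquad \psi(v)=1-\chi(\|v\|/2).$$
We call $\xi$ the *phase*. Given unit vectors $n_k,m_k$ in the $y$-space and a constant $K$, define
$$G_k(\xi,v)=\Big[A\sin\xi\;\chi\Big(\frac{\langle m_k,v\rangle}\ell\Big)-K\,\Gamma\Big(\frac{\langle m_k,v\rangle}\ell\Big)\Big]\psi(v),$$
$$\phi_k=\alpha^2s\,G_k(\xi,v),\qquad q_k=s+\langle n_k,y\rangle+\phi_k.$$
Also put $\theta_k=\chi(\langle m_k,v\rangle/\ell)\psi(v)\in[0,1]$. For $s\le0$, set $\phi_k=\theta_k=0$. We use two cases.

- **Case S:** $y\in\mathbb R$, $n_1=m_1=1$, $n_2=m_2=-1$, and $K=K_0$.
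- **Case D:** $y\in\mathbb R^4$, $m_k\perp n_k$, $\sum_kn_k=0$, $\frac1N\sum_kn_kn_k^\top=I/4$, and $K=0$.

**Lemma 4.** *Let $\delta_0=\nu$ in Case S and $\delta_0=\alpha^2$ in Case D. For some $1\le L_0\le1+\mathcal O(\delta_0)$, the losses $\Phi_k=q_k^2/(2L_0)$ form a problem in $\mathcal P(\kappa,\mathcal O(\delta_0))$ with $L=1$.*

*Proof:* The losses are non-negative and vanish at the origin. We drop the index $k$ where possible.

*Derivatives.* The function $\phi$ is supported in the cone $\ell s\le\|y\|\le4s$. There, $G$, $\nabla_vG$ and $\nabla_vG_\xi$ are $\mathcal O(1/\ell)$, and $\nabla_v^2G=\mathcal O(1/\ell^2)$. Direct differentiation gives
$$\phi=\mathcal O(\nu)s,\qquad\nabla_y\phi=\alpha^2\nabla_vG=\mathcal O(\nu),\tag{3}$$
$$\phi_x=\frac\alpha BG_\xi+\alpha^3\big(G-\langle v,\nabla_vG\rangle\big)=\alpha\big(50\,\theta\cos\xi+\mathcal O(\nu)\big).\tag{4}$$
Almost everywhere, the second derivatives are
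$$\begin{aligned}s\phi_{xx}&=B^{-2}G_{\xi\xi}+\frac{\alpha^2}B\big(G_\xi-2\langle v,\nabla_vG_\xi\rangle\big)+\alpha^4v^\top(\nabla_v^2G)v,\\ s\,\partial_x\nabla_y\phi&=\frac\alpha B\nabla_vG_\xi-\alpha^3(\nabla_v^2G)v,\\ s\nabla_y^2\phi&=\alpha^2\nabla_v^2G.\end{aligned}\tag{5}$$
Their norms are at most $1/20+\mathcal O(\nu)$, $\mathcal O(\rho)$ and $\mathcal O(\rho^2)$, respectively. On the cone $|q|\le6s$, so $\|q\nabla^2\phi\|\le0.3+\mathcal O(\rho)$.

*Smoothness.* The function $q^2/2$ is $C^1$, and its gradient is locally Lipschitz away from the origin. It therefore suffices to bound its Hessian
$$H=\nabla q\nabla q^\top+q\nabla^2\phi$$
almost everywhere. We already have $H\succeq-I$.

Identify $n$ with $(0,n)$. By (3) and (4), $\nabla q=n+\mathcal O(\alpha)$. So the block of $H$ on $n^\perp$ has norm at most $1/2$. Let $\mathbf c$ be the projection of $Hn$ on $n^\perp$. Young's inequality gives
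$$\lambda_{\max}(H)\le\max\{1,\ n^\top Hn+2\|\mathbf c\|^2\}.\tag{6}$$

In Case D, a derivative in direction $n$ acts only on $\psi$. Thus $\partial_nG$, $\partial_nG_\xi$ and $\partial_n^2G$ are $\mathcal O(1)$, and $\nabla_v\partial_nG=\mathcal O(1/\ell)$. It follows that $\partial_nq=1+\mathcal O(\alpha^2)$, $n^\top Hn=1+\mathcal O(\alpha^2)$ and $\mathbf c=\mathcal O(\alpha)$.

In Case S we have $\partial_nq=1+\mathcal O(\nu)$. Outside the strip $\ell\le|v|\le2\ell$, we have $G_{\xi v}=\mathcal O(1)$ and $G_{vv}=\mathcal O(1/\ell)$. So $n^\top Hn=1+\mathcal O(\nu)$ and $\mathbf c=\mathcal O(\alpha)$ there. Inside the strip, $\psi=1$ and $s/2\le q\le2s$. By (5),
$$\|\mathbf c\|\le104\alpha+100\|\chi'\|_\infty\rho+\mathcal O(\alpha\rho^2)\le C_1\rho,$$
$$s\phi_{yy}\le\rho^2\big(A\|\chi''\|_\infty-K_0\big)=-4C_1^2\rho^2.$$
Hence $n^\top Hn\le1+\mathcal O(\nu)-2C_1^2\rho^2$, and the last term cancels $2\|\mathbf c\|^2$ in (6).

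In both cases $\|H\|\le L_0:=1+\mathcal O(\delta_0)\le2$.

*Local PL inequality.* We have $\|\nabla\Phi_k\|^2=2\Phi_k\|\nabla q\|^2/L_0$, and $\|\nabla q\|^2\ge(\partial_nq)^2\ge1-\mathcal O(\delta_0)$.

*Global PL inequality.* Let $F=L_0\Phi$ and $\Sigma=\frac1N\sum_kn_kn_k^\top\succeq I/4$. Off the cone, $F=\frac12(s^2+y^\top\Sigma y)$, so $\|\nabla F\|^2\ge2\alpha^2F$. On the cone, $F\le18s^2$ and $\nabla_yF=\Sigma y+\mathcal O(\nu)s$. Since $\|y\|\ge\ell s$ and $\nu=\rho^2\ell$,
$$\|\nabla F\|^2\ge\ell^2s^2/64\ge36\alpha^2s^2\ge2\alpha^2F.$$
Thus $\Phi$ has PL constant at least $\alpha^2/L_0\ge1/\kappa$. □

We always start from $s=1$ and $y=0$, where $\xi=0$. On the axis $y=0$,
$$\Phi(x,0)=s^2\,\Phi(\bar w^0).\tag{7}$$
A local step has the form $w^+=w-\tau\nabla q(w)$ with $\tau=\eta q/L_0$. We call $\tau$ its *length*. A *barrier* is an interval of phases $[(2j+1)\pi-\frac12,(2j+1)\pi+\frac12]$ with $j\in\mathbb Z$.

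**Lemma 5.** *Let $\eta\le1/2$, and suppose that a client starts a round with $q=q_0>0$. Then $q$ stays positive, and consecutive step lengths satisfy $0.45\tau_t\le\tau_{t+1}\le\tau_t$. Their sum $M$ satisfies*
$$\tfrac12\min\{1,h\}\,q_0\le M\le1.12\,q_0.\tag{8}$$
*Each step changes $s$ by*
$$s^+-s=-\alpha^2\tau\,(1+50\,\theta\cos\xi+\varepsilon),\qquad|\varepsilon|\le1/2.\tag{9}$$

*Proof:* Since $\nabla q=n+\mathcal O(\alpha)$, a step lowers $q$ by $\tau(1+\mathcal O(\alpha))$. Hence $q-q^+\in[0.9\tau,1.1\tau]$ and $q^+/q\in[1-1.1\eta,1-0.9\eta]$. This gives positivity, the ratio of step lengths, and
$$q_0(1-e^{-0.9h})/1.1\le M\le q_0/0.9,$$
which implies (8). Equation (9) follows from (4). □

#### A.5.2 Completing the Proof of Theorem 2

Use Case S with $\ell=C_2h_*$, where $C_2$ is a large absolute constant. Then $\rho\le\sqrt2/C_2$ and $\nu\le2\delta/C_2$. Also $\ell\le1/100$ if $C$ is large. By Lemma 4, the problem lies in $\mathcal P(\kappa,\delta)$.

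Since $q_2(x,y)=q_1(x,-y)$, every server iterate lies on the axis $y=0$. Its $x$-coordinate is that of client 1 at the end of the preceding round.

Consider a round that starts at a value $s>0$, so that $q_0=s$. By (8) and (9), the local iterates satisfy $|s_t-s|\le59\alpha^2s$. Consequently,
$$|\xi_t-\xi|\le0.1\quad\text{throughout the round}.\tag{10}$$
By (3), $|y_t|$ lies between $0.9$ and $1.1$ times $\sum_{j<t}\tau_j$. Hence $|v_t|<2$ throughout, and $\theta=1$ at step $t$ whenever $\sum_{j<t}\tau_j\ge3\ell s$.

Let $M'$ be the total length of the steps with $\sum_{j<t}\tau_j<3\ell s$. The lengths are non-increasing, so $M'\le3\ell s+\tau_0$. Because $T\ge2$, we have $M\ge1.45\tau_0$. Therefore
$$M'\le3\ell s+0.7M.$$

Now suppose that the round starts in a barrier. By (10), $\cos\xi_t\le-0.82$ throughout. The bracket in (9) is then at most $-39$ when $\theta=1$, and at most $2$ otherwise. The value $s'$ at the end of the round satisfies
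$$s'-s\ge\alpha^2\big(39(M-M')-2M'\big)\ge\alpha^2(10M-123\ell s).\tag{11}$$

*(a)* If the horizon is at least $26\ell$, then (8) gives $M\ge13\ell s$. By (11), a round that starts in a barrier does not lower the phase. Together with (10), this shows that the phase never falls below $-\pi$. Thus $s\ge e^{-\pi B\alpha^2}\ge0.9$ forever, and (7) proves the claim.

*(b)* For any horizon, (11) gives $s'\ge(1-123\alpha^2\ell)s$. So a round that starts in a barrier lowers the phase by at most $\ell/4$. By (10), a round that enters a barrier from above lands within $0.1$ of its top. Crossing a barrier therefore takes at least $3/\ell$ rounds that start inside it.

By (7), accuracy $\epsilon$ requires $\xi\le-\log(1/\epsilon)/(2B\alpha^2)$. Counting the barriers above this level gives
$$R\ge\frac3\ell\Big\lfloor\frac{\log(1/\epsilon)}{4\pi B\alpha^2}\Big\rfloor\ge c\,\frac\kappa{h_*}\log\frac1\epsilon,$$
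where the last step uses $\epsilon\le1/2$ and $\kappa\ge C^2$. □

#### A.5.3 Proof of Corollary 1

For the upper bound, take $h=\min\{1,h_*/3\}$. Then $\eta=h/T\le1/2$ and $1-(1-\eta)^T\ge h/2$, so Theorem 1 gives $\mathcal O(\kappa h^{-1}\log(1/\epsilon))$ rounds.

Theorem 2 matches this when $h_*\le1/C$. Otherwise, use Case S with $\phi\equiv0$ and $L_0=1+\alpha^2$. This problem lies in $\mathcal P(\kappa,0)$. By (8), a round lowers $s$ by $\alpha^2M\le1.12\alpha^2s$. Hence $\Omega(\kappa\log(1/\epsilon))$ rounds are needed. □

### A.6 PROOF OF THEOREM 3

Let $\mathcal D=\frac1N\sum_k\mathbb E\|w_k-\bar w\|^2$ be the consensus error. Mixing preserves $\bar w$ and multiplies $\mathcal D$ by at most $1-\gamma$.

*(a)* Let $F=\mathbb E\,\Phi(\bar w)$ and $\beta=\gamma/(4T)$, and note that $\eta\le\beta\le1/4$. Smoothness gives $\frac1N\sum_k\mathbb E\,\Phi_k(w_k)\le2F+\mathcal D$. Using the third condition on $h$, one local step satisfies
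$$F^+\le F-\frac\eta2\mathbb E\|\nabla\Phi(\bar w)\|^2+\frac\eta2\mathcal D+\frac{\eta^2\sigma^2}N(2F+\mathcal D)\le\Big(1-\frac\eta{2\kappa}\Big)F+\eta\mathcal D.$$
The first two conditions give $\eta^2(10T/\gamma+2\sigma^2)\le\beta/(24\kappa)$. Young's inequality with parameter $\beta$ then yields
$$\mathcal D^+\le(1+\beta)\mathcal D+\eta^2\Big(\frac{10T}\gamma+2\sigma^2\Big)(2F+\mathcal D)\le(1+2\beta)\mathcal D+\frac\beta{12\kappa}F.$$

For $0\le t\le T$, let $c_t=(3\eta/\beta)(1+4\beta)^{-t}$. Since $(1+4\beta)^T\le e^\gamma$, we have $c_t\ge\eta/\beta$ and $c_T\ge(1-\gamma)c_0$. Therefore
$$F^++c_{t+1}\mathcal D^+\le\Big(1-\frac\eta{4\kappa}\Big)F+\frac{1+3\beta}{1+4\beta}\,c_t\mathcal D\le\Big(1-\frac\eta{4\kappa}\Big)(F+c_t\mathcal D).$$
Mixing and resetting the weight from $c_T$ to $c_0$ does not increase this potential. Initially $\mathcal D=0$, and the claim follows.

*(b)* Let $X_r$ be the squared distance from $\bar w^r$ to the zero set of $\Phi$, and let $w^*$ be a nearest zero. Smoothness and the quadratic growth of PL functions (Karimi et al., 2016) give
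$$\frac{X_r}{2\kappa}\le\Phi(\bar w^r)\le\frac{X_r}2.\tag{12}$$
Write $u_k=\sqrt{2\Phi_k}$. By Lemma 3 and $\eta\le1/2$, a local step satisfies
$$\|w^+-w^*\|^2\le\Big(1+\frac\eta{32\kappa}\Big)\|w-w^*\|^2-\eta\,u_k(w)^2.$$
By (2) and $h\le1/2$, the value of $u_k$ stays at least half of its initial value during a round. Hence
$$\|w_k^{r,T}-w^*\|^2\le\Big(1+\frac h{16\kappa}\Big)\|w_k^{r,0}-w^*\|^2-\frac h4u_k(w_k^{r,0})^2.$$
Since $u_k$ is $1$-Lipschitz, $u_k(w_k^{r,0})^2\ge\Phi_k(\bar w^r)-\|w_k^{r,0}-\bar w^r\|^2$.

Let $\mathcal D_r$ be the consensus error just before the mixing that produces the $w_k^{r,0}$, with $\mathcal D_0=0$. Averaging over $k$ and using (12),
$$X_{r+1}+\mathcal D_{r+1}\le\Big(1-\frac h{16\kappa}\Big)X_r+\Big(1+\frac{5h}{16}\Big)(1-\gamma)\mathcal D_r\le\Big(1-\frac h{16\kappa}\Big)(X_r+\mathcal D_r),$$
because $\gamma\ge2h$. Iterating and applying (12) again completes the proof. □

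### A.7 PROOF OF THEOREM 4

#### A.7.1 Reduction to Three Scalars

Let $N_0\ge8$ be the side length, and let $\vartheta_k$ be $2\pi/N_0$ times the first coordinate of node $k$. The families
$$\mathbf a_k=(\cos\vartheta_k,\sin\vartheta_k),\qquad \mathbf b_k=(\cos2\vartheta_k,\sin2\vartheta_k)$$
are eigenvectors of $P$ with eigenvalues $1-\gamma$ and $1-\gamma'$. Here $\gamma\le1/5$ and $\gamma'/\gamma=4\cos^2(\pi/N_0)\in[3,4]$. Put
$$n_k=(\mathbf a_k,\mathbf b_k)/\sqrt2,\qquad m_k=(\mathbf a_k,-\mathbf b_k)/\sqrt2.$$
These vectors satisfy the conditions of Case D, and $\sum_km_k=0$. Take $\ell=C_2\alpha$ with $C_2$ a large absolute constant. If $\delta\kappa\ge C$ and $C$ is large, then $\ell\le1/100$, and Lemma 4 places the problem in $\mathcal P(\kappa,\delta)$.

**Lemma 6.** *At all times $w_k=(x,-Yn_k-Zm_k)$, where $x$, $Y$, $Z$ and $q:=q_k(w_k)$ do not depend on $k$. Moreover,*
$$0<s\le1,\qquad0<q\le1.1s,\qquad|Z|\le Y\le1.1s.$$
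*A local step of length $\tau$ increases $Y$ by $\tau$, changes $Z$ by at most $\ell\tau$, and changes $\xi$ by at most $0.1$. Mixing multiplies $Y+Z$ by $1-\gamma$ and $Y-Z$ by $1-\gamma'$.*

*Proof:* We use induction, starting from $Y=Z=0$. Suppose that $s>0$, $q>0$ and $|Z|\le Y$. From $q=s-Y+\phi$ and (3), we get $Y,q\le1.1s$. Hence $\|v\|<2$ and $\psi=1$ nearby.

It follows that $\nabla_y\phi_k$ is a multiple of $m_k$, with a coefficient independent of $k$ and of size $\mathcal O(\nu)\le\ell$. This gives the stated changes in $Y$ and $Z$, which preserve $|Z|\le Y$. Lemma 5 keeps $q$ positive. Since $\tau\le0.55s$, equation (9) keeps $s$ positive and bounds the change in $\xi$. It also shows that $\xi$ decreases when $\xi\in[-1,0]$. Thus $\xi\le0$, that is, $s\le1$.

The effect of mixing follows from the eigenvector relations, and it preserves $|Z|\le Y$. It lowers $Y$ by
$$\tfrac12\big[\gamma(Y+Z)+\gamma'(Y-Z)\big]\in[0,4\gamma Y]\tag{13}$$
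and changes $Z$ by at most the same amount. By (3), it does not lower $q$. □

The mean iterate lies on the axis $y=0$, so (7) applies. Consider $j$ consecutive rounds during which $s\le\bar s$. Their total step length is the net increase in $Y$ plus the losses (13). Hence
$$\text{total step length}\le1.1\,\bar s\,(1+4\gamma j).\tag{14}$$

#### A.7.2 Completing the Proof of Theorem 4

*(a)* Suppose that $h\ge200\ell\gamma$, and let $r_1=\lceil1/\gamma\rceil\le1.2/\gamma$. By (9) and (14), we have $s\ge1-\mathcal O(\alpha^2)\ge0.95$ during the first $2r_1$ rounds. We argue up to the first local step, if any, that takes $s$ below $0.9$.

*The displacement $Y$ builds up.* Let $Y_r$ be its value just before the $r$-th mixing, with $Y_0=0$. The next round starts from some $Y'\ge(1-4\gamma)Y_r$, with $q\ge0.8-Y'$. By (8), its total step length is at least $100\ell\gamma\,q$. Since $100\ell\le1$,
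$$Y_{r+1}\ge Y'+100\ell\gamma\,(0.8-Y')\ge(1-5\gamma)Y_r+80\ell\gamma.$$
Thus $Y_r\ge16\ell(1-e^{-5})\ge15\ell$ for all $r\ge r_1$.

*Mixing turns it sideways.* Let $V=Z+\ell Y$. By Lemma 6, local steps do not decrease $V$. Put $\bar\gamma=(\gamma'+\gamma)/2$ and $\hat\gamma=(\gamma'-\gamma)/2$, so that $2\gamma\le\bar\gamma\le1/2$ and $\hat\gamma\ge\bar\gamma/2$. Mixing replaces $V$ by
$$(1-\bar\gamma)V+\hat\gamma(Y+\ell Z)\ge(1-\bar\gamma)V+0.49\,\bar\gamma Y.$$
So $V\ge0$ at all times, and from the $r_1$-th mixing onwards the last term is at least $7\ell\bar\gamma$. At all times after $2r_1$ rounds, we therefore have $V\ge7\ell(1-e^{-2})\ge6\ell$. This gives $Z\ge4\ell\ge2\ell s$, and hence $\theta=1$.

*The next barrier cannot be crossed.* With $\theta=1$, equation (9) shows that every local step taken inside a barrier raises the phase. Let $\xi_*$ be the largest barrier center that does not exceed the phase after $2r_1$ rounds. Each step changes the phase by at most $0.1$, so it never falls below $\xi_*$. Thus
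$$s\ge0.95\,e^{-2\pi B\alpha^2}>0.9.$$
So no step takes $s$ below $0.9$, and (7) proves (a).

*(b)* By part (a), we may assume that $h<200\ell\gamma$. By (9) and $\tau\le1.1\eta s$, each local step satisfies $s^+\ge(1-58\alpha^2\eta)s$. A round therefore lowers $\log s$ by at most $116\alpha^2h$. By (7),
$$R\ge\frac{\log(1/\epsilon)}{232\,\alpha^2h}\ge c\,\frac{\kappa^{3/2}}\gamma\log\frac1\epsilon.\qquad\square$$

#### A.7.3 Proof of Corollary 2

The first statement follows from Theorem 3(a) with $\sigma=0$ and Theorem 4(b). The upper bound in the second follows from Theorem 3(b) with $h=\gamma/2$, since $\epsilon\le1/\kappa$.

For the remaining lower bound, use Case D with $\phi\equiv0$ and $L_0=1+\alpha^2$. This problem lies in $\mathcal P(\kappa,0)$. Each local step lowers $s$ by exactly $\alpha^2\tau$, and Lemma 6 and (14) still hold. Hence any $\lceil1/\gamma\rceil$ consecutive rounds multiply $s$ by at least $1-7\alpha^2$. By (7), $\Omega(\kappa\gamma^{-1}\log(1/\epsilon))$ rounds are needed. □
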